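# A Square-Root Law for Bayesian Estimation of a Stationary Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

This article determines the posterior contraction rate that prior mass alone guarantees for a centered stationary Gaussian time series, scalar or of fixed dimension. The posterior is formed from the exact likelihood, and the loss is an average Hellinger-type discrepancy between covariance matrices. If the prior concentrates around the truth at rate ε in the Kullback–Leibler sense, then the posterior contracts at rate ε^{1/2}, up to a factor that grows more slowly than any power of 1/ε. The bound is nonasymptotic and uniform over all nonsingular stationary covariance matrices. It needs no entropy, smoothness, boundedness, or memory condition. The exponent 1/2 is shown to be optimal at every true covariance matrix, using a prior that depends on that matrix and on the sample size. The proof constructs one exponentially powerful test against all sufficiently distant stationary Gaussian alternatives. As a by-product, the minimax separation rate for goodness-of-fit testing in this loss is n^{-1/4+o(1)} at every simple null hypothesis.

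KEY WORDS: Displacement structure; Goodness of fit; Minimax test; Posterior contraction; Prior mass; Spectral density; Toeplitz matrix.

## 1. INTRODUCTION

Let $X=(X_1,\dots,X_n)$ be a segment of a centered stationary Gaussian time series with spectral measure $F$. Its distribution is determined by the Toeplitz matrix

$$\Sigma_{ij}=\int_{-\pi}^{\pi}\cos\{(i-j)\omega\}\,dF(\omega),\qquad 1\le i,j\le n. \tag{1}$$

Following Schwartz (1965), posterior convergence is usually derived from two conditions. The prior must put enough mass near the truth, and the truth must be testable against distant alternatives with exponentially small errors. The second condition is normally verified by confining the prior to a set of small entropy. In density estimation it cannot simply be dropped: Barron, Schervish, and Wasserman (1999) exhibited a prior that satisfies the first condition and is inconsistent in the Hellinger distance.

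For time series, testing has been the main source of restrictions. Choudhuri, Ghosal, and Roy (2004) proved consistency of a Whittle pseudoposterior under a Bernstein polynomial prior. They assumed short memory, a thin tail for the polynomial degree, and a known variance. They traced the last assumption to the absence of uniformly exponentially consistent tests against larger variances. Tang, Kirch, Lee, and Meyer (2023) obtained consistency results for non-Gaussian series.

For the exact likelihood, Ghosal and van der Vaart (2007, thm. 7) derived rates from tests of Birgé (1983). They required uniformly bounded log spectral densities, a uniform Sobolev bound, and a sup-norm entropy condition. Rousseau, Chopin, and Liseo (2012) allowed long memory, with a short-memory factor confined to a bounded Hölder class and again an entropy condition. Prior mass alone is known to suffice in general models if the likelihood is raised to a power less than one (Walker and Hjort 2001; Zhang 2006; Bhattacharya, Pati, and Yang 2019), but this changes the posterior. For recent work on weakening the additional conditions in mixture density estimation, see Bariletto and Walker (2026).

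We ask what the ordinary posterior achieves when all these restrictions are removed. The answer is a square-root law. A prior concentration rate $\varepsilon$ guarantees the contraction rate $\varepsilon^{1/2-o(1)}$ in the loss defined in Section 2, and the exponent cannot be improved. Both statements hold at every nonsingular stationary covariance matrix. The true spectral measure may have poles, gaps, or atoms, may be singular, and may change with $n$. Thus the obstruction noticed by Choudhuri et al. concerns the variance, and it does not prevent testing in this loss.

The underlying testing theorem gives the separation rate $n^{-1/4+o(1)}$. The exponent $1/4$ is familiar for a vector of normal means (Ingster and Suslina 2003). Minimax tests for stationary series have been developed for alternatives in smoothness ellipsoids (Ermakov 1994; Butucea and Zgheib 2016) and for sparse alternatives (Bettache, Butucea, and Sorba 2022). Without such constraints there are two new difficulties. Covariance matrices can have arbitrarily large eigenvalues, and there is no basis that approximately diagonalizes all of them. We treat the first by an invariant subspace theorem and the geometry of linear recurrences, and the second by a multiscale family of fourth-order statistics.

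Section 2 describes the model and the loss. Section 3 states the contraction and testing theorems, Section 4 treats optimality, and Section 5 concludes. Appendix A proves a general testing theorem, Appendix B verifies its hypothesis, and Appendix C contains the remaining proofs.

## 2. MODEL AND LOSS

### 2.1 Preliminaries: Stationary Covariance Matrices

Fix an integer $p\ge1$. Let $\mathcal T$ be the set of real positive definite $n\times n$ matrices with

$$\Sigma_{i+p,j+p}=\Sigma_{ij},\qquad 1\le i,j\le n-p. \tag{2}$$

For $p=1$ these are the nonsingular matrices (1), and every $F$ with infinite support produces one. For general $p$, the class contains the nonsingular covariance matrices of stationary $p$-variate series, with the observations stacked in time order. Write $P_\Sigma=N(0,\Sigma)$. The true matrix is $\Sigma_0$, and $\mathrm E_0$ is expectation under $P_{\Sigma_0}$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$. The loss is defined by

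$$d_n^2(\Sigma,\Sigma_0)=\frac1n\sum_{i=1}^n\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2=\frac1n\operatorname{tr}\big[\{(\Sigma+\Sigma_0)^{-1}(\Sigma-\Sigma_0)\}^2\big]. \tag{3}$$

The $i$th summand is within absolute constant factors of the squared Hellinger distance between $N(0,\lambda_i)$ and $N(0,1)$. So $d_n$ is equivalent to the usual root average squared Hellinger distance, computed in coordinates that are independent under both laws. When the $\lambda_i$ stay in a compact subset of $(0,\infty)$, $d_n^2$ is also comparable to the Kullback–Leibler divergence per observation.

### 2.2 Relation to the Spectral Density

Let $p=1$, and let $F_n$ be the Fejér kernel, normalized to be a probability density on $[-\pi,\pi]$. For a spectral density $f$, extended periodically, put

$$\rho_n(f)=\int F_n(u)\,\|f(\cdot+u)-f\|_1\,du .$$

This measures the variation of $f$ at the frequency resolution $1/n$. It tends to 0 for each integrable $f$.

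**Proposition 1.** Let $\Sigma,\Sigma_0\in\mathcal T$ have spectral densities $f,f_0$, and write $d_n=d_n(\Sigma,\Sigma_0)$. Then

$$\Big\|\frac1{1+2\pi f}-\frac1{1+2\pi f_0}\Big\|_1\le4\pi\{d_n+\rho_n(f)+\rho_n(f_0)\}. \tag{4}$$

If $f_0$ is bounded, then also

$$\|f-f_0\|_1\le8\pi\|f_0\|_\infty d_n+\Big|\int f-\int f_0\Big|+\rho_n(f)+\rho_n(f_0). \tag{5}$$

Up to the resolution terms, therefore, $d_n$ controls convergence of the spectral density in measure. It controls the $L_1$-distance when $f_0$ is bounded and the variance is known.

## 3. POSTERIOR CONTRACTION

Let $\Pi$ be a prior on $\mathcal T$, for instance one induced by a prior on $F$. Let $\Pi(\cdot\mid X)$ be the posterior under the exact Gaussian likelihood. Write $\mathrm{KL}(\Sigma_0,\Sigma)=\mathrm E_0\log(dP_{\Sigma_0}/dP_\Sigma)$. There are two assumptions.

- Assumption on the time series:

  (M) $X\sim P_{\Sigma_0}$ for some $\Sigma_0\in\mathcal T$.

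- Assumption on the prior, for a number $\varepsilon\in[n^{-1/2},1]$:

  (P) $\Pi\{\Sigma:\mathrm{KL}(\Sigma_0,\Sigma)\le n\varepsilon^2\}\ge e^{-n\varepsilon^2}$.

In the next two theorems,

$$r(\varepsilon)=\sqrt\varepsilon\,\exp\big\{C_p\sqrt{\log(e/\varepsilon)}\big\}, \tag{6}$$

where $C_p$ is a sufficiently large constant depending only on $p$.

**Theorem 1.** Under (M) and (P), for every $M$ with $2\le M\le1/\varepsilon$,

$$\mathrm E_0\,\Pi\{\Sigma:d_n(\Sigma,\Sigma_0)\ge r(M\varepsilon)\mid X\}\le 8/M^2 .$$

*Remark 1.* Suppose that (P) holds with $\varepsilon_n\to0$. Taking $M=\log(e/\varepsilon_n)$ gives the contraction rate $\varepsilon_n^{1/2-o(1)}$. Both the prior and the truth may depend on $n$, so sampling a continuous-time process on increasingly fine regular grids is covered.

*Remark 2.* Condition (P) can be checked without regularity of the true spectral measure $F_0$. If $\varepsilon\le1/2$ and $(1-\varepsilon)F_0\le F\le(1+\varepsilon)F_0$, then $|\lambda_i-1|\le\varepsilon$ for all $i$. Hence

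$$\mathrm{KL}(\Sigma_0,\Sigma)=\frac12\sum_i(\lambda_i^{-1}-1+\log\lambda_i)\le\frac12\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le n\varepsilon^2 .$$

A sup-norm small-ball bound for $\log(f/f_0)$ is therefore enough, however the remaining prior mass is distributed.

Theorem 1 follows from the next result, in which the alternative is the entire complement of a ball.

**Theorem 2.** For every $n$, every $\Sigma_0\in\mathcal T$, and every $\varepsilon\in(0,1]$, there is a test $\phi$ such that

$$\mathrm E_0\phi\le2e^{-n\varepsilon^2},\qquad\sup_{\Sigma\in\mathcal T:\ d_n(\Sigma,\Sigma_0)\ge r(\varepsilon)}\mathrm E_\Sigma(1-\phi)\le2e^{-n\varepsilon^2}.$$

The test has two parts. The first checks that no solution of a low-order linear recurrence accounts for much of the data. An alternative that can pass this check has only a few large eigenvalues relative to $\Sigma_0$, and these can be removed. The second part checks the second moments of many quadratic forms. Their total is increased by the departure from $\Sigma_0$, whatever the signs of its entries.

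## 4. OPTIMALITY OF THE RATE

The exponent $1/2$ is unavoidable at each true covariance matrix.

**Theorem 3.** Let $n\ge2$, $\Sigma_0\in\mathcal T$, and $\varepsilon\in(0,1]$.

(a) If a test has power at least $1/2$ at every $\Sigma\in\mathcal T$ with $d_n(\Sigma,\Sigma_0)\ge\sqrt\varepsilon/12$, then its size is at least $e^{-n\varepsilon^2}/4$.

(b) If $n\varepsilon^2\ge1$, then there is a prior on $\mathcal T$, depending on $n$, $\varepsilon$, and $\Sigma_0$, that satisfies (P) and

$$\mathrm E_0\,\Pi\{\Sigma:d_n(\Sigma,\Sigma_0)<\sqrt\varepsilon/12\mid X\}\le\frac2{n\varepsilon^2}.$$

Take $n\varepsilon^2$ to be a large constant in Theorem 2 and a small constant in Theorem 3(a). For any fixed bound in $(0,1/4)$ on both error probabilities, the minimax separation is then $n^{-1/4+o(1)}$, uniformly in $\Sigma_0$.

Two examples show the limits of Theorem 1. In each, $\Sigma_0=I$ receives prior mass $e^{-\sqrt n}$, so that (P) holds with $\varepsilon=n^{-1/4}$.

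*Stationarity cannot be dropped.* Give the remaining mass to $\Sigma_z=(I+zz^\top)/2$, where $z\sim N(0,I)$. The resulting mixture of Gaussian laws is the mixture of $N(0,(1+\zeta^2)I/2)$ over $\zeta\sim N(0,1)$. Restricting to $|\zeta-1|\le n^{-1/2}$ shows that its likelihood ratio is at least $n^{-1/2}e^{-O_P(1)}$. The posterior probability of $I$ therefore tends to 0, although $d_n(\Sigma_z,I)\to1/3$ uniformly in $z$.

*The variance need not be recovered.* Give the remaining mass to the Toeplitz matrix $I+\mathbf 1\mathbf 1^\top$. Its likelihood ratio is at least $(1+n)^{-1/2}$, so the posterior settles on variance 2. This agrees with the warning of Choudhuri et al. (2004). The matrix is nevertheless within $n^{-1/2}$ of the truth in $d_n$.

## 5. CONCLUSIONS

For centered stationary Gaussian series of fixed dimension, prior mass alone guarantees a contraction rate in $d_n$ for the exact posterior. The best guarantee has the same exponent at every truth. Further conditions on the prior can improve the exponent, but none is needed to obtain it.

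We have not determined whether the exponential factor in (6) can be removed, or how the rate behaves when $p$ grows. The tests are devices for the proof, and no claim is made about their computational cost. The results do not address the Whittle pseudoposterior or non-Gaussian data.

## APPENDIX A: A GENERAL TESTING THEOREM

We whiten by the null hypothesis and put

$$Y=\Sigma_0^{-1/2}X,\qquad\mathcal A=\{\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}:\Sigma\in\mathcal T\}.$$

In Appendixes A and B, $P_A$ and $\mathrm E_A$ refer to $Y\sim N(0,A)$, where $A$ may be any positive semidefinite matrix. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. For a subspace $V$, $\mathsf P_V$ is the orthogonal projection onto it, and $\mathsf Q_V=I-\mathsf P_V$.

Fix an integer $1\le s\le n$, and let

$$L=\log(en/s),\qquad w=e^{\sqrt L}.$$

The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line. Because $w\ge e$, constants, fixed powers of $L$, and factors $C^{\sqrt L}$ are all bounded by $w^C$.

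We use Dudley's entropy bound and Gaussian concentration (Boucheron, Lugosi, and Massart 2013). The latter says that if $\Phi$ is 1-Lipschitz and $A\preceq KI$, then each tail of $\Phi(Y)-\mathrm E_A\Phi$ beyond $t$ has $P_A$-probability at most $e^{-t^2/(2K)}$.

For $1\le k<n$ and a nonzero real polynomial $q(z)=\sum_{j=0}^kq_jz^j$, let

$$V(q,k)=\Big\{x\in\mathbb R^n:\sum_{j=0}^kq_jx_{t+j}=0\ \text{ for }1\le t\le n-k\Big\}.$$

This space has dimension $k$. Let $\mathcal V_k$ be the collection of the spaces $\Sigma_0^{-1/2}V(q,k)$. For $k\ge n$, let $\mathcal V_k=\{\mathbb R^n\}$.

The first lemma says that a short linear filter can remove all large eigenvalues. It is a finite-dimensional application of the invariant subspace theorem of Pontryagin (1944), and is analogous to the theorem of Adamyan, Arov, and Krein (1971) on Hankel matrices. We include the classical fixed-point argument.

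**Lemma A.1.** Let $k\ge1$ and $t>0$. If $A\in\mathcal A$ has at most $k$ eigenvalues greater than $t$, then $\mathsf Q_VA\mathsf Q_V\preceq tI$ for some $V\in\mathcal V_{pk}$.

*Proof.* We may assume that $pk<n$. Identify $\mathbb R^n$ with the polynomials of degree less than $n$. Let $\Sigma\in\mathcal T$ correspond to $A$, and define the form $\langle a,b\rangle_t=a^\top(\Sigma-t\Sigma_0)b$. The orthogonal complement of $\Sigma_0^{-1/2}V(q,pk)$ is $\{\Sigma_0^{1/2}(qa):\deg a<n-pk\}$. It therefore suffices to find $q\ne0$ of degree at most $pk$ with

$$\langle qa,qa\rangle_t\le0\quad\text{whenever }\deg a<n-pk. \tag{A.1}$$

We may also assume that $t$ is not an eigenvalue of $A$. Otherwise, approach $t$ from above and take a limit point of the corresponding polynomials, normalized to unit length.

The form is now nondegenerate, with $k'\le k$ positive squares. By (2), multiplication by $z^p$ preserves it on the polynomials of degree less than $n-p$. Witt's theorem states that an isometric isomorphism between subspaces of a nondegenerate real quadratic space extends to an isometry of the whole space (Lang 2002, chap. XV). Let $U$ be such an extension.

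Choose coordinates in which the form is $|a_+|^2-|a_-|^2$. The $k'$-dimensional subspaces on which it is nonnegative are exactly the graphs $a_-=\Gamma a_+$ of linear contractions $\Gamma$. These contractions form a compact convex set on which $U$ acts continuously. Brouwer's theorem gives an invariant graph.

The complement of this graph with respect to the form is $\mathcal S=\{a:a_+=\Gamma^\top a_-\}$. It is $U$-invariant and has codimension $k'$, and the form is nonpositive on it. Let $q_0$ be the characteristic polynomial of the map induced by $U$ on $\mathbb R^n/\mathcal S$. By the Cayley–Hamilton theorem, $q_0(U)$ maps into $\mathcal S$. Put $q(z)=q_0(z^p)$. If $\deg a<n-pk$, then $qa=q_0(U)a\in\mathcal S$, which proves (A.1). ∎

The next lemma shows that white noise has little energy in any of these spaces. Ostrovskii (2024) obtained related complexity bounds for recurrences by means of reproducing filters. We need a bound that survives an arbitrary whitening, so we use a volume comparison for complex varieties of the kind used by Beltrán and Pardo (2007).

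**Lemma A.2.** For $1\le k\le n$,

$$\mathrm E_I\sup_{V\in\mathcal V_k}|\mathsf P_VY|\le C\sqrt{k\log(en/k)} .$$

*Proof.* If $2k\ge n$, use $\mathrm E_I|Y|\le\sqrt n$. For $2k<n$ we use two published facts.

1. The set of $x\in\mathbb C^n$ whose $(n-k)\times(k+1)$ Hankel matrix $(x_{t+j})$ has rank at most $k$ is an irreducible algebraic cone of dimension $2k$ and degree $\binom{n-k}k$. It is the cone over a secant variety of the rational normal curve (Iarrobino and Kanev 1999, sec. 1.3).

2. Let $\mathcal Z\subset\mathbb C^n$ be an algebraic cone of pure dimension $m$ and degree $\Delta$, and let $v_m$ be the volume of the unit ball of $\mathbb C^m$. The $2m$-dimensional volume of $\mathcal Z$ in the ball of radius $\rho$ about 0 is $\Delta v_m\rho^{2m}$. In the ball of radius $\rho$ about any point of $\mathcal Z$, it is at least $v_m\rho^{2m}$. These results are due to Wirtinger and Lelong; see Chirka (1989, secs. 13–15).

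Let $\mathcal Z$ be the image under $\Sigma_0^{-1/2}$ of the cone in the first fact. It has the same dimension and degree, and it contains every $V\in\mathcal V_k$. Consider an $\eta$-separated subset of $\mathcal Z$ in the unit ball. Placing disjoint balls of radius $\eta/2$ at its points and applying the second fact bounds its cardinality by

$$\binom{n-k}k(1+2/\eta)^{4k}\le(en/k)^k(1+2/\eta)^{4k}.$$

The supremum in the lemma equals the supremum of $v^\top Y$ over unit vectors $v$ in the union of the spaces $V$. Dudley's bound gives the result. ∎

The supremum in Lemma A.2 is a 1-Lipschitz function of $Y$. Apply concentration with deviation $2\sqrt k$, and sum the probabilities $e^{-2k}$ over $k\ge s$. This gives a constant $C_0\ge1$ such that the closed set

$$\mathcal E=\{y:|\mathsf P_Vy|^2\le C_0kL\ \text{ for all }s\le k\le n\text{ and all }V\in\mathcal V_{pk}\}$$

satisfies $P_I(\mathcal E^c)\le e^{-s}$. Put

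$$t_j=4^je^3C_0L,\qquad J=\lceil2\sqrt L\rceil,\qquad K=t_J .$$

Then $\max(2,C_0L)\le K\le w^C$.

**Lemma A.3.** If $A\in\mathcal A$ has more than $s$ eigenvalues greater than $K$, then $P_A(\mathcal E)\le e^{-s}$.

*Proof.* Let $N_j$ be the number of eigenvalues greater than $t_j$. Then $N_j>s$ for all $j\le J$. There is an index $0\le j<J$ with $N_{j+1}\ge4^{-j}N_j$, because otherwise

$$N_J<2^{-J(J-1)}n\le e^{-L}n<s .$$

Set $k=N_j$ and $m=N_{j+1}$. By Lemma A.1, choose $V\in\mathcal V_{pk}$ with $\mathsf Q_VA\mathsf Q_V\preceq t_jI$. Then

$$A\preceq2\mathsf P_VA\mathsf P_V+2\mathsf Q_VA\mathsf Q_V\preceq2\mathsf P_VA\mathsf P_V+2t_jI .$$

Since $A$ has $m$ eigenvalues greater than $4t_j$, the matrix $\mathsf P_VA\mathsf P_V$ has at least $m$ eigenvalues greater than $t_j$. Under $P_A$, therefore, $|\mathsf P_VY|^2$ is stochastically at least $t_j\chi^2_m$. On $\mathcal E$ it is at most $C_0kL\le e^{-3}t_jm$. The Chernoff bound $\Pr(\chi^2_m\le am)\le(ea)^{m/2}$ gives $P_A(\mathcal E)\le e^{-m}\le e^{-s}$. ∎

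Call a symmetric matrix $A'$ a *trimmed version* of $A\in\mathcal A$ if

$$0\preceq A'\preceq KI,\qquad\operatorname{rank}(A-A')\le2ps. \tag{A.2}$$

**Theorem A.1.** Let $\mathcal A_1\subset\mathcal A$. Suppose that a 1-Lipschitz function $\Phi$ satisfies

$$\mathrm E_{A'}\Phi-\mathrm E_I\Phi\ge4\sqrt{Ks}$$

for every trimmed version $A'$ of every $A\in\mathcal A_1$. Then there is a test of $I$ against $\mathcal A_1$ with both error probabilities at most $2e^{-s}$.

*Proof.* Accept when $Y\in\mathcal E$ and $\Phi(Y)\le\mathrm E_I\Phi+\sqrt{2s}$. The size is at most $2e^{-s}$.

Let $A\in\mathcal A_1$. If it has more than $s$ eigenvalues greater than $K$, apply Lemma A.3. Otherwise, Lemma A.1 gives $V\in\mathcal V_{ps}$ such that $A'=\mathsf Q_VA\mathsf Q_V$ is a trimmed version of $A$. On $\mathcal E$ we have $|Y-\mathsf Q_VY|^2\le C_0sL\le Ks$. Acceptance therefore implies

$$\Phi(\mathsf Q_VY)\le\mathrm E_I\Phi+2\sqrt{Ks}\le\mathrm E_{A'}\Phi-2\sqrt{Ks}.$$

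Under $P_A$, the vector $\mathsf Q_VY$ has law $N(0,A')$. By concentration, this event has probability at most $e^{-2s}$. ∎

## APPENDIX B: PROOF OF THEOREM 2

We construct the function $\Phi$ required by Theorem A.1. Throughout, $A'$ is a trimmed version of some $A\in\mathcal A$, and $W=A'-I$. The operator norm of $W$ is at most $K$. All auxiliary partitions, weight matrices, and functions below are independent of $A$ and $A'$. We write $[A,B]=AB-BA$.

### B.1 A Substitute for the Fourier Frequencies

The next lemma is a whitened form of the displacement structure of Toeplitz matrices (Kailath, Kung, and Morf 1979).

**Lemma B.1.** There are a subspace $\mathcal M$ of codimension at most $2p$ and a symmetric matrix $\Omega$ such that

$$u^\top[\Omega,A]v=0\qquad\text{for all }u,v\in\mathcal M\text{ and }A\in\mathcal A. \tag{B.1}$$

The eigenvalues of $\Omega$ lie in $[1/2,3/4]$ and have multiplicity at most $2p$.

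*Proof.* Let $T_{ij}=1$ if $|i-j|=p$, and $T_{ij}=0$ otherwise. Let $\mathcal M_0$ consist of the vectors supported on the indices $p<i\le n-p$. By (2),

$$(Ta)^\top\Sigma b=a^\top\Sigma Tb\qquad(a,b\in\mathcal M_0,\ \Sigma\in\mathcal T). \tag{B.2}$$

Put $\mathcal M=\Sigma_0^{1/2}\mathcal M_0$, $\mathsf P=\mathsf P_{\mathcal M}$, and $\tilde T=\Sigma_0^{1/2}T\Sigma_0^{-1/2}$. Taking $\Sigma=\Sigma_0$ in (B.2) shows that $\mathsf P\tilde T\mathsf P$ is symmetric. Hence

$$\Omega=\tilde T\mathsf P+\mathsf P\tilde T^\top-\mathsf P\tilde T\mathsf P$$

is symmetric and agrees with $\tilde T$ on $\mathcal M$. For general $\Sigma$, (B.2) now gives (B.1).

An eigenspace of $\Omega$ of dimension greater than $2p$ would contain a nonzero vector of $\mathcal M$. Then $T$ would have an eigenvector whose first $p$ coordinates vanish. The eigenvalue equation forces such a vector to be 0, so this is impossible. Finally, an affine rescaling of $\Omega$ preserves these properties and puts its eigenvalues in $[1/2,3/4]$. ∎

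From now on we use orthonormal coordinates in which $\Omega=\operatorname{diag}(x_1,\dots,x_n)$.

### B.2 Localization at Several Scales

For a partition $\mathcal P$ of $\{1,\dots,n\}$, let $W_{\mathcal P}$ be the block-diagonal matrix that retains the entries of $W$ whose two indices lie in the same cell. We first bound the entries outside suitable blocks by means of a fixed weight matrix of small trace. Rational functions are a standard tool for matrices with displacement structure (see Beckermann and Townsend 2017). The use of two dyadic grids is the familiar one-third trick of harmonic analysis.

**Lemma B.2.** For each integer $b\ge2p$ there are partitions $\mathcal P_b^1,\mathcal P_b^2,\mathcal P_b^3$ with cells of size at most $b$, and a real matrix $G_b$ with $0\preceq G_b\preceq I$ and $\operatorname{tr}G_b\le16pn/b$, such that

$$\|W-W_{\mathcal P_b^1}-W_{\mathcal P_b^2}+W_{\mathcal P_b^3}\|_F^2\le C\{K^2s+\operatorname{tr}(G_bW^2)\}. \tag{B.3}$$

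*Proof.* *Step 1: The partitions.* The first grid consists of the half-open dyadic subintervals of $[0,1)$. The second consists of their translates by $1/3$.

In each grid, start at a level so fine that no interval contains two distinct eigenvalues, and proceed to successively coarser levels. Whenever an interval contains $x_i$ for at least $b/2$ indices $i$ not yet assigned, mark the interval and make these indices a cell. Any indices left at the end form one more cell.

A cell formed at the starting level has at most $2p\le b$ elements. Any other cell has fewer than $b$, because each of two subintervals passes on fewer than $b/2$ indices. At most $2n/b$ intervals are marked in each grid. If two indices are in different cells, then some marked interval contains exactly one of the corresponding eigenvalues.

This defines $\mathcal P_b^1$ and $\mathcal P_b^2$. Let $\mathcal P_b^3$ be their common refinement. Call a pair $(i,j)$ *separated* if its indices are in different cells of both $\mathcal P_b^1$ and $\mathcal P_b^2$. The left side of (B.3) is the sum of $W_{ij}^2$ over the separated pairs.

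*Step 2: A function that distinguishes separated pairs.* To a marked interval with midpoint $m$ and length $h$, associate the complex number $z=m+\mathrm ih$. Let $\mathcal Z$ be the set of these numbers, so that $\#\mathcal Z\le4n/b$. The function $\beta_z(x)=(x-\bar z)/(x-z)$ has modulus 1 on the real line.

Let $(i,j)$ be separated, and put $\eta=|x_i-x_j|\in(0,1/4]$. Choose $k\ge0$ with $2^{-k}/6\le\eta<2^{-k}/3$. Endpoints of intervals of length $2^{-k}$ in different grids are at least $2^{-k}/3$ apart. So, in at least one grid, $x_i$ and $x_j$ lie in the same interval of length $2^{-k}$.

In that grid, take a marked interval containing exactly one of the two points, say $x_i$. Its length satisfies $h\le2^{-k-1}\le3\eta$. For its associated point $z$, we have $|x_i-z|\le2h$ and $|x_j-z|\le\eta+2h\le7\eta$. Thus

$$|\beta_z(x_i)-\beta_z(x_j)|=\frac{2h\eta}{|x_i-z|\,|x_j-z|}\ge\frac17 .$$

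Let $\beta$ be a random product that includes each factor $\beta_z$, $z\in\mathcal Z$, independently with probability $1/2$. Given the choices for all other factors, the two possible values of $\beta(x_i)/\beta(x_j)$ differ by at least $1/7$. Hence $\mathrm E|\beta(x_i)-\beta(x_j)|^2\ge1/196$. The matrix $\Theta=\beta(\Omega)$ is diagonal and unitary, and

$$\sum_{(i,j)\text{ separated}}W_{ij}^2\le196\,\mathrm E\|[\Theta,W]\|_F^2. \tag{B.4}$$

*Step 3: The commutator.* Write $R_z=(\Omega-zI)^{-1}$. Let $\mathcal N\subset\mathbb C^n$ be spanned by $R_z\mathcal M^\perp$ and $R_{\bar z}\mathcal M^\perp$ for $z\in\mathcal Z$. Its dimension is at most $16pn/b$. Put $\mathsf P=\mathsf P_{\mathcal N}$ and $\mathsf Q=I-\mathsf P$.

Both $R_z$ and $R_{\bar z}$ map $\mathcal N^\perp$ into the complexification of $\mathcal M$. Since $[R_z,A]=-R_z[\Omega,A]R_z$, it follows from (B.1) that $\mathsf Q[R_z,A]\mathsf Q=0$. The poles of $\beta$ are simple, so $\Theta$ is a linear combination of $I$ and the $R_z$. Consequently $\mathsf Q[\Theta,A]\mathsf Q=0$, and

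$$\mathsf Q[\Theta,W]\mathsf Q=\mathsf Q[\Theta,A'-A]\mathsf Q .$$

The left side has operator norm at most $2K$, and the right side has rank at most $4ps$. Their Frobenius norm is therefore at most $4K\sqrt{ps}$. Adding the remaining parts $\mathsf P[\Theta,W]$ and $\mathsf Q[\Theta,W]\mathsf P$ gives

$$\|[\Theta,W]\|_F\le4K\sqrt{ps}+2\|\mathsf PW\|_F+\|\mathsf P\Theta W\|_F+\|\mathsf P\Theta^*W\|_F .$$

Let $G_b$ be the entrywise real part of $\frac14\mathrm E(2\mathsf P+\Theta^*\mathsf P\Theta+\Theta\mathsf P\Theta^*)$. Then $0\preceq G_b\preceq I$ and $\operatorname{tr}G_b=\dim\mathcal N$. Squaring the last display and taking expectations yields

$$\mathrm E\|[\Theta,W]\|_F^2\le5\{16pK^2s+4\operatorname{tr}(G_bW^2)\}.$$

Together with (B.4), this proves (B.3). ∎

Iterating over $b$ bounds all of $W$ by weighted diagonal blocks. Larger blocks come with weights of smaller trace.

**Lemma B.3.** There is a list $\mathcal G$ of at most $3\lceil\sqrt L\rceil$ triples $(G,\mathcal P,b)$ with the following properties. In each triple, $0\preceq G\preceq I$, the cells of $\mathcal P$ have size at most $b$, and $b\operatorname{tr}G\le w^Cn$. Moreover, for every $W$,

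$$\|W\|_F^2\le w^C\Big\{s+\sum_{(G,\mathcal P,b)\in\mathcal G}\operatorname{tr}(GW_{\mathcal P}^2)\Big\}. \tag{B.5}$$

*Proof.* Let $B\ge2p$ be an integer. Put $G^{(0)}=I$, and $G^{(j)}=G_{B^j}$ for $j\ge1$. Define

$$u_j=\operatorname{tr}(G^{(j)}W^2)=\|(G^{(j)})^{1/2}W\|_F^2 .$$

Let $S_j$ be the sum of $\operatorname{tr}(G^{(j)}W_{\mathcal P}^2)$ over the three partitions of Lemma B.2 with $b=B^{j+1}$.

Split $W$ into the three block-diagonal terms and the remainder in (B.3), with this value of $b$. Because $G^{(j)}\preceq I$, we obtain

$$u_j\le C_1(S_j+K^2s+u_{j+1}),$$

where $C_1\ge2p$ depends only on $p$. Now choose $B=\lceil C_1w\rceil$ and $m=\lceil\sqrt L\rceil$. Iteration gives

$$\|W\|_F^2=u_0\le C_1^m\Big(\sum_{j<m}S_j+mK^2s\Big)+C_1^mu_m .$$

The last term satisfies

$$C_1^mu_m\le16pK^2n(C_1/B)^m\le16pK^2ne^{-L}\le16pK^2s .$$

Since $C_1^m$, $m$, and $K$ are at most $w^C$, (B.5) holds with the triples occurring in $S_0,\dots,S_{m-1}$. For these, $B^{j+1}\operatorname{tr}G^{(j)}\le16pBn\le w^Cn$. ∎

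### B.3 Existence of Tests

Each summand in (B.5) can be detected by a truncated polynomial of degree four.

**Lemma B.4.** For each $(G,\mathcal P,b)\in\mathcal G$ there is a function $\Psi$, with Lipschitz constant at most $w^C\sqrt n$, such that for every $A'$,

$$\mathrm E_{A'}\Psi-\mathrm E_I\Psi\ge4\operatorname{tr}(GW_{\mathcal P}^2)-w^Cs .$$

*Proof.* A subscript $\kappa$ denotes the principal submatrix on a cell $\kappa\in\mathcal P$. We have $\operatorname{tr}(GW_{\mathcal P}^2)=\sum_\kappa\operatorname{tr}(G_\kappa W_\kappa^2)$, so cells with $G_\kappa=0$ can be omitted. For any other cell, put

$$a=(b/\operatorname{tr}G_\kappa)^{1/4},\qquad D=aG_\kappa+a^{-1}I_\kappa,\qquad\sigma_\kappa^2=\operatorname{tr}D^2 .$$

Expanding the product and dropping two nonnegative terms gives

$$\operatorname{tr}(DW_\kappa DW_\kappa)\ge2\operatorname{tr}(G_\kappa W_\kappa^2). \tag{B.6}$$

Also $\sigma_\kappa^2\le2(a^2\operatorname{tr}G_\kappa+a^{-2}b)=4(b\operatorname{tr}G_\kappa)^{1/2}$. There are at most $n$ cells, so

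$$\sum_\kappa\sigma_\kappa^4\le16b\operatorname{tr}G\le w^Cn,\qquad\sum_\kappa\sigma_\kappa^2\le w^Cn. \tag{B.7}$$

Fix a cell and write $\sigma=\sigma_\kappa$. Let $y$ be the corresponding subvector of $Y$, and put $Z=y^\top Dy-\operatorname{tr}D$. Under $P_{A'}$,

$$\operatorname{var}Z=2\operatorname{tr}(DA'_\kappa DA'_\kappa)\le2K^2\sigma^2,\qquad\mathrm E|Dy|^2=\operatorname{tr}(D^2A'_\kappa)\le K\sigma^2 .$$

When $A'_\kappa=I_\kappa+W_\kappa$ is substituted, the terms linear in $W_\kappa$ cancel in the following combination:

$$\operatorname{var}Z-4\mathrm E|Dy|^2=2\operatorname{tr}(DW_\kappa DW_\kappa)-2\sigma^2. \tag{B.8}$$

We now truncate. Let $\Lambda=C_2KL$, where $C_2\ge1$ is a large constant. On the closed convex set $\{y:|Dy|\le\Lambda\sigma\}$, define

$$\psi_\kappa(y)=\min(Z^2,\Lambda^2\sigma^2)-4|Dy|^2 .$$

Extend $\psi_\kappa$ by composing it with the nearest-point projection onto this set. On the set, $|\nabla Z|\le2\Lambda\sigma$ and $|D^2y|\le\Lambda\sigma^2$. Thus $\psi_\kappa$ has Lipschitz constant at most $12\Lambda^2\sigma^2$, and $|\psi_\kappa|\le4\Lambda^2\sigma^2$.

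Consider the event

$$\mathcal B=\{|Z-\mathrm EZ|>\Lambda\sigma/4\}\cup\{|Dy|>\Lambda\sigma\}.$$

A centered Gaussian quadratic form exceeds $t$ standard deviations in absolute value with probability at most $Ce^{-ct}$. A nonnegative Gaussian quadratic form exceeds $t$ times its mean with probability at most $Ce^{-ct}$. Hence $P_{A'}(\mathcal B)\le Ce^{-c\Lambda/K}\le(s/n)^2$ when $C_2$ is large enough.

The variables $\psi_\kappa$, $(Z-\mathrm EZ)^2$, and $|Dy|^2$ have $L_2$-norms at most $C\Lambda^2\sigma^2$. So does $Z^2$ if $|\mathrm EZ|\le\Lambda\sigma/2$. By the Cauchy–Schwarz inequality, the integrals of their absolute values over $\mathcal B$ are at most $C\Lambda^2\sigma^2s/n$. There are two cases.

- If $|\mathrm EZ|\le\Lambda\sigma/2$, then $\psi_\kappa=Z^2-4|Dy|^2$ outside $\mathcal B$, and $\mathrm EZ^2\ge\operatorname{var}Z$.
- If $|\mathrm EZ|>\Lambda\sigma/2$, then $|Z|\ge\Lambda\sigma/4\ge|Z-\mathrm EZ|$ outside $\mathcal B$. There $\psi_\kappa\ge(Z-\mathrm EZ)^2-4|Dy|^2$.

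In both cases, (B.8) gives

$$\mathrm E_{A'}\psi_\kappa\ge2\operatorname{tr}(DW_\kappa DW_\kappa)-2\sigma^2-C\Lambda^2\sigma^2s/n .$$

Under $P_I$ we have $\mathrm EZ=0$, and the argument of the first case gives

$$\mathrm E_I\psi_\kappa\le-2\sigma^2+C\Lambda^2\sigma^2s/n .$$

Put $\Psi=\sum_\kappa\psi_\kappa$. The required inequality follows from (B.6) and (B.7). The cells are disjoint, so the Lipschitz constant of $\Psi$ is at most $12\Lambda^2(\sum_\kappa\sigma_\kappa^4)^{1/2}\le w^C\sqrt n$. ∎

*Proof of Theorem 2.* The claim is trivial if $n\varepsilon^2\le\log2$. Otherwise, let $s=\lceil n\varepsilon^2\rceil$. Then $s\le\min(n,2n\varepsilon^2)$ and $L\le2\log(e/\varepsilon)$.

Let $A$ correspond to $\Sigma$, and write $d=d_n(\Sigma,\Sigma_0)$. With $H(A)=I-2(A+I)^{-1}$, we have $nd^2=\|H(A)\|_F^2$. The difference $H(A)-H(A')$ has rank at most $2ps$ and operator norm at most 2. Also $\|H(A')\|_F\le\|W\|_F$. Therefore

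$$nd^2\le2\|W\|_F^2+16ps. \tag{B.9}$$

Sum the functions of Lemma B.4 over $\mathcal G$. Divide the sum by an upper bound of the form $w^C\sqrt n$ on its Lipschitz constant, and call the result $\Phi$. By (B.5) and (B.9), every trimmed version of $A$ satisfies

$$\mathrm E_{A'}\Phi-\mathrm E_I\Phi\ge w^{-C}\sqrt n\,d^2-w^Cs/\sqrt n .$$

Since $s/\sqrt n\le\sqrt s$ and $K\le w^C$, the right side is at least $4\sqrt{Ks}$ whenever $d^2\ge w^{C_3}\sqrt{s/n}$, for a suitable $C_3$ depending only on $p$. This condition follows from $d\ge r(\varepsilon)$ if $C_p$ is large enough. Theorem A.1 supplies the test. ∎

## APPENDIX C: REMAINING PROOFS

### C.1 Proof of Theorem 1

Given Theorem 2, the argument is that of Schwartz (1965). Put $S=n\varepsilon^2\ge1$ and $\ell_\Sigma=dP_\Sigma/dP_{\Sigma_0}$. Let $\Pi'$ be $\Pi$ conditioned on the set in (P), and let $R=-\int\log\ell_\Sigma\,d\Pi'$. Jensen's inequality gives $\int\ell_\Sigma\,d\Pi\ge e^{-S-R}$.

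Because $\mathrm E_0(\log\ell_\Sigma)_+\le\mathrm E_0\ell_\Sigma=1$, we have $\mathrm E_0R_+\le S+1\le2S$. Thus $R>M^2S/2$ with probability at most $4/M^2$.

Let $\phi$ be the test of Theorem 2 with $M\varepsilon$ in place of $\varepsilon$. By Fubini's theorem,

$$\mathrm E_0\Big[(1-\phi)\int_{d_n\ge r(M\varepsilon)}\ell_\Sigma\,d\Pi\Big]\le2e^{-M^2S}.$$

The expected posterior probability is therefore at most

$$2e^{-M^2S}+\frac4{M^2}+2e^{S-M^2S/2}\le2e^{-M^2}+\frac4{M^2}+2e^{-M^2/4}\le\frac8{M^2}.\qquad∎$$

### C.2 Proof of Theorem 3

We embed an exact model of independent exponential variables around $\Sigma_0$, using an orthogonal extension of the shift (compare Clark 1972). We then use the standard mixture over signs (Ingster and Suslina 2003).

Let $u_i$ be the $i$th column of $\Sigma_0^{1/2}$. By (2), the map $u_i\mapsto u_{i+p}$, $i\le n-p$, preserves inner products. Extend it to an orthogonal matrix $U$. If a positive definite matrix $A$ commutes with $U$, then $\Sigma=(u_i^\top Au_j)$ satisfies (2). Thus $A\in\mathcal A$.

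The matrix $U$ has $\nu=\lfloor n/2\rfloor$ mutually orthogonal invariant planes. Put $\delta=\sqrt\varepsilon/4$. For $\xi\in\{-1,1\}^\nu$, let $A_\xi$ multiply the $l$th plane by $(1+\delta\xi_l)^{-1}$ and fix any remaining direction. The corresponding $\Sigma_\xi$ belongs to $\mathcal T$, and

$$d_n(\Sigma_\xi,\Sigma_0)\ge\sqrt{\frac{2\nu}n}\,\frac\delta{2+\delta}\ge\frac\delta3=\frac{\sqrt\varepsilon}{12}.$$

Let $E_l$ be half the squared length of the projection of $Y$ onto the $l$th plane. Under the truth, the $E_l$ are independent standard exponential variables. The likelihood ratio of the uniform mixture over $\xi$ is

$$\bar\ell=\prod_{l=1}^\nu m(E_l),\qquad m(t)=\cosh(\delta t)-\delta\sinh(\delta t)\ge\sqrt{1-\delta^2}\ge\tfrac12 .$$

Direct integration gives

$$\mathrm E_0m(E_1)=1,\qquad\mathrm E_0\{m(E_1)-1\}^2=\frac{2\delta^4}{1-4\delta^2}\le3\delta^4 .$$

With $S=n\varepsilon^2=256n\delta^4$, it follows that $\mathrm E_0\bar\ell^2\le e^{S}$. A test as in (a) satisfies

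$$\tfrac14\le(\mathrm E_0\phi\bar\ell)^2\le e^S\,\mathrm E_0\phi ,$$

which proves (a).

For $m\ge1/2$, we have $\log m\ge(m-1)-(m-1)^2$ and $|\log m|\le2|m-1|$. Hence $\mathrm E_0\log\bar\ell\ge-S/170$, and the variance of $\log\bar\ell$ is at most $S/42$. By Chebyshev's inequality, $\bar\ell<e^{-S/2}$ with probability at most $1/(10S)$.

Give $\Sigma_0$ prior mass $e^{-S}$, and distribute the rest uniformly over the $\Sigma_\xi$. This prior satisfies (P). For $S\ge1$, the expected posterior probability of $\Sigma_0$ is at most

$$\frac1{10S}+\frac{e^{-S/2}}{1-e^{-S}}\le\frac2S .$$

This proves (b). ∎

### C.3 Proof of Proposition 1

Let $e_\omega=n^{-1/2}(e^{\mathrm it\omega})_{t=1}^n$. Then $e_\omega^*\Sigma e_\omega=2\pi(F_n*f)(\omega)$. For any matrix $B$, we have $\int e_\omega^*Be_\omega\,d\omega=2\pi\operatorname{tr}B/n$.

For (4), put $h=1+2\pi f$, $B=(I+\Sigma)^{-1}$, and $g(\omega)=e_\omega^*Be_\omega$. Define $B_0$ and $g_0$ similarly. The matrix $I+\Sigma$ is a compression of multiplication by $h$. The variational formula

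$$g(\omega)=\sup_v\{2\operatorname{Re}(v^*e_\omega)-v^*(I+\Sigma)v\}$$

therefore gives $1/(F_n*h)\le g\le F_n*(1/h)$. The lower bound comes from multiples of $e_\omega$, and the upper bound from maximizing over all functions instead of trigonometric polynomials. Because $h\ge1$, both bounds are within $2\pi\rho_n(f)$ of $1/h$ in $L_1$. Hence $\|g-1/h\|_1\le4\pi\rho_n(f)$.

By (3), $d_n$ is unchanged when both matrices are inverted, and it does not increase when $I$ is added to both. Since $B+B_0\preceq2I$,

$$\|g-g_0\|_1\le2\pi n^{-1/2}\|B-B_0\|_F\le4\pi d_n(B,B_0)\le4\pi d_n(\Sigma,\Sigma_0).$$

This proves (4).

For (5), let $A=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$. Then $\Sigma_0-\Sigma\preceq\Sigma_0^{1/2}(I-A)_+\Sigma_0^{1/2}$. Moreover, $\operatorname{tr}(I-A)_+\le2nd_n$ and $\Sigma_0\preceq2\pi\|f_0\|_\infty I$. It follows that

$$\int(F_n*f_0-F_n*f)_+\le4\pi\|f_0\|_\infty d_n .$$

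Now apply $\|u\|_1=2\int u_+-\int u$ to $u=F_n*(f_0-f)$, and use $\|F_n*f-f\|_1\le\rho_n(f)$ for both densities. ∎
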